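\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\suu}{\textsf{SUU}}
\newcommand{\suuc}{\textsf{SUU-C}}
\newcommand{\topt}{T^{\mathrm{OPT}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{An $O(\log\log(n+m))$-Approximation for Multiprocessor Scheduling
under Uncertainty with Disjoint Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiprocessor scheduling under uncertainty, $n$ unit-time jobs with
precedence constraints are run on $m$ unreliable machines. One step of machine
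$i$ completes job $j$ with probability $p_{ij}$, several machines may work on a
job at once, and the objective is the expected makespan. For constraints that
form disjoint chains, Lin and Rajaraman gave a polylogarithmic approximation,
which Crutchfield et al.\ improved to $O(\log(n+m)\log\log\min\{m,n\})$.

We give a randomized polynomial-time $O(\log\log(n+m))$-approximation for
disjoint chains. The schedule is adaptive. We also obtain the ratio
$O(\log n\log\log(n+m))$ for disjoint chains with an oblivious schedule, where
a loss of $\Omega(\log n)$ against the adaptive optimum is unavoidable, and for
directed forests with an adaptive schedule.
\end{abstract}

\section{Introduction}

A large computation on a grid consists of many jobs that depend on one another,
and a computer that receives a job may fail to finish it. Sending the job to
several computers makes a delay less likely, but takes those computers away
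from other work. Malewicz~\cite{Mal} formalized this trade-off as
\emph{multiprocessor scheduling under uncertainty} (\suu). An instance has $n$
unit-time jobs, $m$ machines, a dag of precedence constraints, and a success
probability $p_{ij}$ for each machine $i$ and job $j$. We seek a schedule whose
expected makespan is close to the minimum, $\topt$.

Our subject is the case \suuc, in which the dag is a collection of disjoint
chains. It is the central case of the paper of Lin and Rajaraman~\cite{LR},
whose algorithms for trees and forests are built on it.

\subsection{Our results}

All our algorithms are randomized, run in polynomial time, and output a
schedule with the stated guarantee with high probability. An adaptive schedule
is output as a randomized policy that takes polynomial time per step.

\begin{itemize}
\item For disjoint chains we compute an adaptive schedule with expected
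makespan $O(\log\log(n+m))\topt$ (\S\ref{sec:chains}). When $m$ and $n$ are
polynomially related, this matches the ratio that~\cite{CDFKS} obtain for
independent jobs.
\item For disjoint chains we compute an oblivious schedule with expected
makespan $O(\log n\log\log(n+m))\topt$. On some instances every oblivious
schedule needs $\Omega(\log n)\topt$ (\S\ref{sec:obl}).
\item For directed forests we compute an adaptive schedule with expected
makespan $O(\log n\log\log(n+m))\topt$ (\S\ref{sec:forest}).
\end{itemize}

The earlier algorithms resolve contention by random delays, and pay for the
worst congestion that occurs anywhere. We instead follow a queueing network
with a product-form stationary distribution (\S\ref{sec:agents}). The network
is designed so that it can be followed in discrete time with constant overhead,
even though one job may use many machines at once. After $O(\log\log(n+m))$
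passes through it, the unfinished chains form small clusters that barely
interact.

The remaining task is to finish every cluster, including the unluckiest. A
group of clusters that has been unlucky is rare, so it can be given more
machines, and we merge the groups that then compete. The extra machines are
identified by an inequality satisfied by the optimal schedule
(Theorem~\ref{thm:tests}). When $\topt$ is small, each group uses them through
a dynamic program. When $\topt$ is large, they serve a few jobs whose outcomes
are decisive.

\subsection{Related work}

Malewicz~\cite{Mal} proved that \suu\ is NP-hard, and solved it by dynamic
programming when the width of the dag and the number of machines are constant.
Lin and Rajaraman~\cite{LR} gave the first approximation algorithms.
Crutchfield, Dzunic, Fineman, Karger and Scott~\cite{CDFKS} improved them with
adaptive schedules, and reached $O(\log\log\min\{m,n\})$ for independent jobs.
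Theirs are the best published ratios that we know of. The table writes $N=n+m$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & Disjoint chains & Directed forests\\
\hline
\cite{LR} & $O(\log m\log n\frac{\log N}{\log\log N})$
 & $O(\log m\log^2 n\frac{\log N}{\log\log N})$\\
\cite{CDFKS} & $O(\log N\log\log\min\{m,n\})$
 & $O(\log n\log N\log\log\min\{m,n\})$\\
This paper & $O(\log\log N)$ & $O(\log n\log\log N)$\\
\hline
\end{tabular}
\end{center}

With probabilities in $\{0,1\}$, \suuc\ contains the job shop with unit
operations~\cite{LMR,SSW,BKS}. For general dags \suu\ contains unit-length
unique-machine precedence scheduling. For some $\gamma>0$, that problem has no
$(\log N)^{\gamma}$-approximation unless NP has quasi-polynomial
algorithms~\cite{GRT}. Our ratio for chains should therefore not be expected
for all dags.

We borrow several ideas. The initial assignment of machines is that
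of~\cite{LR,CDFKS}, and our doubly exponential levels extend the doubling
rounds of~\cite{CDFKS}. Product-form networks and clustering processes are
classical~\cite{Kelly,Whittle}. Discrete-time policies that follow a
product-form network appear in~\cite{EMPS,SWZ}. Breaking an instance into small
components by a random first phase is due to Beck~\cite{Beck}. Controlling a
random process by biasing its coins and fixing a few of them was studied
in~\cite{LLS,Dodis}, and sampling is used for this purpose in~\cite{EMM}. Our
search for the extra machines follows the round-or-cut method~\cite{CFLP}.

\section{Schedules, success probabilities, and mass}

This section fixes our conventions and proves the one inequality about optimal
schedules that we need beyond the linear program of~\cite{LR}.

\subsection{Schedules}

A job is \emph{eligible} when its predecessors are complete. In each step a
schedule assigns each machine to at most one eligible job. Each assigned pair
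$(i,j)$ tosses an independent coin with success probability $p_{ij}$, and $j$
completes if one of its coins succeeds. Every job has some $p_{ij}>0$. A
schedule may depend on the history and on random bits. Some optimal schedule is
a \emph{regimen}: its assignment is a function of the set of unfinished
jobs~\cite{Mal,LR}. An \emph{oblivious} schedule is a fixed sequence of
assignments, in which a machine idles if its job is complete or ineligible.

A schedule may pretend that a complete job is unfinished, and toss the coins
for it privately. So it may restart a chain, or postpone looking at coins. It
may also \emph{thin} a success. That is, if a job has succeeded with a known
probability of at least $p$, the schedule can declare success with probability
exactly $p$, and only when the job has in fact succeeded.

Let
\[
N=n+m,\qquad L=\lceil\log_2N\rceil,\qquad H=\lceil\log_2L\rceil .
\]
By adding useless machines we assume that $N$ exceeds a large constant. ``With
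high probability'' (w.h.p.) means with probability $1-N^{-c}$, for a constant
$c$ as large as we wish. We rely on polynomially many such events, and call the
failure of one a \emph{mishap}. An execution with a mishap is counted as lost
and its analysis stops there: any random set not yet determined is taken to be
empty. Subroutines with polynomial expected time are cut off after polynomial
time, which is also a mishap. Real numbers are kept to polynomially many bits,
with a negligible effect on all probabilities.

We may assume that $\topt\le3n^2$. Let
$U=\sum_j(1-\prod_i(1-p_{ij}))^{-1}$, so that $U/n\le\topt\le U$. If
$U\ge2n^2$, put $b=\lfloor U/n^2\rfloor$ and treat $b$ steps with the same
assignment as one step, with probabilities $1-(1-p_{ij})^b$. The new instance
can imitate an optimal regimen. After a block in which jobs complete, it
samples their completion times within the block and acknowledges only the
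earliest. At most $n$ blocks are cut short, so the new optimum is at most
$\topt/b+n$. This is at most $3n^2$, and also at most $2\topt/b$. The reduction
thus loses a factor of two, and it preserves obliviousness.

\subsection{Success probabilities and mass}

The \emph{mass} that a job $j$ receives is the sum of $p_{ij}$ over its coins.
Mass $\mu$ gives success with probability at least $1-e^{-\mu}$.

\begin{lemma}[{\cite[Lemmas 5 and 6]{CDFKS}}, building on~\cite{LR}]
\label{lem:lp}
For \suuc\ one can compute in polynomial time integers $x_{ij}\ge0$ and
$T_0=O(\topt)$ such that, with $d_j=\max_ix_{ij}$,
\[
\sum_ip_{ij}x_{ij}\ge24,\qquad \sum_jx_{ij}\le T_0,\qquad
\sum_{j\in c}d_j\le T_0
\]
for every job $j$, machine $i$ and chain $c$, respectively.
\end{lemma}

The cited lemmas give $\sum_i-\log_2(1-p_{ij})\,x_{ij}\ge1$. Since
$p\ge\frac12\min\{1,-\log_2(1-p)\}$, multiplying by $48$ gives the form above.
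We take $x_{ij}=0$ when $p_{ij}=0$.

A \emph{try} is a job $j$ with a set of machines. Its mass is the sum of their
$p_{ij}$, and the \emph{share} of machine $i$ is $p_{ij}$ divided by this mass.
An \emph{attempt} of $j$ consists of $d_j$ tries, the $t$-th of which has the
machines with $x_{ij}\ge t$. These are the \emph{tries of $j$}. Whenever we run
one, it will receive at least $1/12$ of its mass. An attempt therefore succeeds
with probability at least $1-e^{-2}>3/4$. We look at its coins only when it
ends, and thin the outcome to a \emph{verdict} with a prescribed success
probability of at most $3/4$. Verdicts are then independent of when and how the
tries were run.

\begin{definition}
A random set $R$ is \emph{$\delta$-spread} if $\Pr(B\subseteq R)\le\delta^{|B|}$
for every set $B$.
\end{definition}

\begin{proposition}\label{pro:spread}
(i) The union of two $\delta$-spread sets is $2\sqrt\delta$-spread. (ii) If $R$
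is $\delta$-spread and $f$ has values in $[0,\beta]$, then w.h.p.\
$\sum_{c\in R}f(c)\le2\delta\sum_cf(c)+O(\beta L)$.
\end{proposition}

\begin{proof}
For (i), sum over the $2^{|B|}$ ways to divide $B$ between the two sets; one
part has at least $|B|/2$ elements. For (ii), expanding the product gives
\[
\E\prod_{c\in R}e^{f(c)/\beta}\le\prod_c\bigl(1+\delta(e^{f(c)/\beta}-1)\bigr)
\le e^{2\delta\sum_cf(c)/\beta}.
\]
Now apply Markov's inequality.
\end{proof}

We work with a \emph{horizon} $T\ge T_0$, which is either at most $L^2$ or a
multiple of $L^2$. Put $T'=\min\{T,L^2\}$ and $g=T/T'$. A \emph{period} is $g$
consecutive steps. A \emph{slice} is a machine together with one of the $g$
positions in a period, and it has the probabilities $p_{ij}$ of its machine.
Let $\Y$ be the set of vectors $y\ge0$, indexed by slices and jobs, with
$\sum_jy_{ij}\le1$ for every slice $i$.

\begin{definition}
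A \emph{test} is a set $A$ of jobs, some of them marked \emph{easy}, together
with a set $M_A$ of slices. In its \emph{relaxed instance} only the jobs of $A$
are present, with their precedence order, and only the slices of $M_A$ may be
used. An eligible easy job completes in one step, surely and without a machine.
Let $\phi_A$ be the least probability, over all schedules, of not finishing the
relaxed instance in $T$ steps. For $y\in\Y$ let
\[
\loss_A(y)=T'\sum_{j\in A\text{ not easy}}\ \sum_{i\notin M_A}p_{ij}y_{ij}.
\]
\end{definition}

\begin{theorem}\label{thm:tests}
If $T\ge64\topt$, there is $y^*\in\Y$ such that every family of tests with
disjoint job sets satisfies
\[
\sum_A\phi_A\le\frac1{20}+2\sum_A\loss_A(y^*).
\]
\end{theorem}

\begin{proof}
Run an optimal regimen for $T$ steps. It finishes with probability
$q\ge63/64$. Let $T'y^*_{ij}$ be the expected number of times it assigns slice
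$i$ to $j$. Call $A$ \emph{tainted} once a coin $(i,j)$ succeeds with $j\in A$
not easy and $i\notin M_A$. The final number $X$ of tainted tests satisfies
$\E X\le\sum_A\loss_A(y^*)$.

Let $V_A(t,S)$ be the best probability of finishing the relaxed instance by
time $T$ when $S$ is unfinished at time $t$. It does not decrease when $S$
shrinks. Let $S_t$ be the regimen's unfinished set. Put $Z_A(t)=1/2$ if $A$ is
tainted, and $Z_A(t)=(1+V_A(t,S_t\cap A))/2$ otherwise.

Condition on the first $t$ steps, and consider an untainted $A$. The next
assignment, restricted to $M_A$ and the non-easy jobs of $A$, is a legal move
in the relaxed instance. Let $S'_A$ be its outcome there, with the same coins.
Whether or not $A$ becomes tainted, $Z_A(t+1)\le(1+V_A(t+1,S'_A))/2$. These
upper bounds are independent for different $A$, and have means at most
$Z_A(t)$. Hence $\prod_AZ_A(t)$ is a supermartingale.

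When the regimen finishes, the final product is $2^{-X}$. Jensen's inequality,
conditional on finishing, gives
$\prod_A(1-\phi_A/2)\ge q\,2^{-\E X/q}$. Therefore
$\sum_A\phi_A\le2\ln(1/q)+(2\ln2)\E X/q\le1/20+2\E X$.
\end{proof}

\section{Independent agents}\label{sec:agents}

We will need to interleave single chains, and later whole clusters of chains.
The following notion covers both.

\begin{definition}
An \emph{agent} is a random nonempty sequence of at most $D$ \emph{states}. A
state records its agent and that agent's history, and the next state can be
sampled from it in polynomial time. Each state carries at most $w\le L$ tries
with disjoint machine sets. To \emph{execute} the state is to give each of them
at least half its mass. States are executed in order, and the next state, or
the end of the sequence, is revealed only after the current one is executed.
The sequence does not depend on the scheduler's choices.
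\end{definition}

\begin{theorem}\label{thm:agents}
Fix $\delta>0$, and consider at most $n$ independent agents with
$D\le N^{O(1)}$. Suppose that for each agent and each machine it may use, the
expected number of states of the other agents that use this machine is at most
$D/w$. Then there is a randomized polynomial-time schedule of $O(D)$ steps
after which the set of agents with unexecuted states is $\delta$-spread.
\end{theorem}

Let $\rho_u$ be the probability that state $u$ occurs. Let $\nu_{iu}$ be the
share of machine $i$ in the try of $u$ that contains it, or $0$ if there is
none. For states of different agents put
$k(u,v)=\sum_i\min\{\nu_{iu},\nu_{iv}\}$, and for states of the same agent put
$k(u,v)=0$. The function $k$ is symmetric. Since $\sum_i\nu_{iu}\le w$, we have
$k\le L$ and
\begin{equation}\label{eq:row}
\sum_v\rho_vk(u,v)\le D\qquad\text{for every state }u.
\end{equation}

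Call a set $B$ of states of distinct agents \emph{admissible} if
$\sum_{v\in B}k(u,v)\le1$ for every $u\in B$. Such a set can be executed in two
steps, which we call a \emph{slot}. Each machine serves the two states in which
it has the largest shares. If $u$ loses machine $i$, then $i$ contributes at
least $2\nu_{iu}$ to $\sum_{v\in B}k(u,v)$. So the lost shares of $u$ sum to at
most $1/2$.

\subsection{A stationary network}

The network is simulated in continuous time. It holds \emph{tokens}, each of
which walks through an independent copy of one agent's sequence. A token that
meets too much contention pairs up with a contender. If the pair meets too much
contention from other pairs, it pairs up again, and so on.

Let $P=L^2$ and $P_h=16P\cdot4^h$. For a constant $0<\eps\le1/4$, let
$\lambda=\eps/(16P_0D)$.

\begin{definition}
A \emph{pack} of rank $0$ is a token in some state $u$; its weight is
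$\wt(u)=\lambda\rho_u$. A \emph{timed pack} of rank $h$ is a pack of rank $h$
with a counter in $\{1,\dots,P_h\}$, and has the same weight. A pack of rank
$h+1$ is an ordered pair $(x,z)$ of a pack $x$ and a timed pack $z$, both of
rank $h$. Its weight is $\wt(x)\wt(z)k(x,z)$, where $k(x,z)$ sums $k$ over the
$4^h$ pairs of their tokens. A \emph{configuration} is a finite multiset of
timed packs.
\end{definition}

A pack of rank $h$ has $2^h$ tokens. It can be written uniquely as $x_h$, where
$x_0$ is a token, its \emph{leader}, and $x_{a+1}=(x_a,z_a)$. We call
$z_0,\dots,z_{h-1}$ its \emph{partners}. Let $\pi$ be the distribution on
configurations in which the multiplicities of the timed packs are independent
Poisson variables with means $\wt$.

\begin{lemma}\label{lem:poisson}
The total weight is finite, and $\pi$ can be sampled in polynomial expected
time. Under $\pi$, the set of agents that have a token is $15\eps$-spread.
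\end{lemma}

\begin{proof}
In the weight of a timed pack of rank $h$, expand each factor $k(x,z)$ into its
terms. A \emph{pattern} is a choice of all counters and of one term from each
factor. The chosen terms form a tree on the $s=2^h$ token positions. The number
$b_h$ of patterns satisfies $b_0=P_0$ and $b_{h+1}=4^{h+1}b_h^2$. So
$4^{h+2}b_h=(16P_0)^s$.

Fix a pattern, a position and an agent. Root the tree at that position and sum
over the states from the leaves upward, using~\eqref{eq:row}. The terms in
which the root belongs to the agent sum to at most $(\lambda D)^s$. Hence the
timed packs of rank $h$ with a token of a given agent weigh at most $s\eps^s$
in total, and the total weight is finite.

Let $X$ count the tokens of a set $B$ of agents, and let $\zeta=1/(2\eps)$.
Then
\[
\E\zeta^X\le\exp\Bigl(|B|\sum_{s\ge1}s(\eps\zeta)^s\Bigr)=e^{2|B|}.
\]
Thus $\Pr(X\ge|B|)\le(2e^2\eps)^{|B|}\le(15\eps)^{|B|}$.

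It remains to sample. Let $n'$ be the number of agents. A \emph{draw} picks an
agent and an index in $\{1,\dots,D\}$ uniformly, and simulates the agent. It
returns state $v$ with probability $\rho_v/(n'D)$, and otherwise nothing. For
each $h$, make a Poisson number of proposals, with mean
$b_hn'\lambda D(2\lambda D)^{s-1}\le n(2\eps)^s$. A proposal picks a uniform
pattern and fills its root by a draw. It fills each child of a position in
state $u$ with state $v$ with probability $\rho_vk(u,v)/(2D)$. It is discarded
if some position stays empty. The retained proposals have exactly the required
means.

To fill a child, let a \emph{trial} make a draw and accept its result $v$ with
probability $k(u,v)/L$. If a trial accepts with probability $p$, the child
should be filled with probability $Cp$, where $C=n'L/2$. By~\eqref{eq:row},
$Cp\le1/2$. Under this condition, Huber's Bernoulli factory~\cite{Huber}
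produces a coin of bias exactly $Cp$ from $O(C)$ coins of unknown bias $p$ in
expectation. If that coin succeeds, we repeat trials until one accepts. This
costs at most $C$ further trials in expectation.
\end{proof}

We now define the dynamics. To \emph{insert} a token into a configuration $S$,
start with the token as a pack $x$ of rank $0$. Let $I$ be the sum of $k(x,z)$
over the members $z$ of $S$ with the same rank as $x$. If $I\le1$, add $x$ with
counter $1$. Otherwise pick one such $z$ with probability $k(x,z)/I$, remove
it, and continue with $(x,z)$ in place of $x$. We say that $z$ is
\emph{absorbed}. Its counter is frozen while it remains so.

Each agent has births at rate $\lambda$, and a newborn token is inserted in its
first state. Next, let $x=x_h$ be a member of the current configuration $S'$.
Let $S$ be $S'$ with $x$ replaced by its partners, and let $I_a$ be the sum of
$k(x_a,z)$ over the members $z$ of $S$ of rank $a$. The counter of $x$ advances
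at rate
\[
\alpha=\begin{cases}
1/(I_0\cdots I_{h-1})&\text{if }I_0,\dots,I_{h-1}>1\text{ and }I_h\le1,\\
0&\text{otherwise.}
\end{cases}
\]
Note that $\alpha\le1$. On its $P_h$-th advance, $x$ \emph{dissolves} and leaves
the configuration $S$. Its leader exits if its sequence has ended, and is
otherwise inserted into $S$ in its next state.

\begin{lemma}\label{lem:stationary}
The distribution $\pi$ is stationary.
\end{lemma}

\begin{proof}
Take $x$, $S'$ and $S$ as above, and let $u$ be the leader's state. Let $m_a$
be the multiplicity of $z_a$ in $S$, and $m'$ that of $x$, with its current
counter, in $S'$. Inserting $u$ into $S$ produces $x$ with probability
$Q(u,S,x)=\alpha\prod_{a<h}m_ak(x_a,z_a)$. The partners have distinct ranks, so
the Poisson formula gives
\[
\pi(S')\,m'\alpha=\pi(S)\,\wt(x)\,\alpha\prod_{a<h}\frac{m_a}{\wt(z_a)}
=\pi(S)\,\lambda\rho_u\,Q(u,S,x).
\]
The left side is the probability flow out of $S'$ through advances of this
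timed pack. The right side does not depend on the counter. So if the counter
exceeds $1$, this flow equals the flow into $S'$ from the preceding counter
value.

Summing the identity over $x$ at counter $P_h$ shows that tokens leave state
$u$, with $S$ left behind, at flow $\pi(S)\lambda\rho_u$. It follows that
tokens in any state $v$, whether newborn or moving on, are inserted into $S$ at
flow $\pi(S)\lambda\rho_v$. This gives the balance for counter $1$. Finally,
exits that leave $S$ have flow $\pi(S)\lambda$ per agent, which balances the
births out of $S$. The total rate is at most $n\lambda$ plus the number of
tokens. So the process does not explode and its mean rate under $\pi$ is
finite, and balance implies stationarity.
\end{proof}

\subsection{From the network to a schedule}

\begin{proof}[Proof of Theorem~\ref{thm:agents}]
Start the network from $\pi$ and run it until time
$t^*=\lambda^{-1}\ln(1/\eps)=O(PD)$. Slot $t$ of the schedule takes place at
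network time $tP$, so there are $O(D)$ slots. The first token born for each
agent is \emph{real} and follows the agent's true sequence. All other tokens
are simulated. We must execute the state of a real token before the network
asks for its successor.

For each rank $h$, divide time into \emph{frames} of $2\cdot4^h$ slots. Reserve
for rank $h$ the slots whose numbers are odd multiples of $2^h$. Each frame
contains $2^h$ of them, and different ranks get different slots.

A pack created during the run \emph{fires} on its $(P_h/2)$-th advance. Two
frames last $P_h/4$ units of time, and $\alpha\le1$. So, except with
probability $e^{-\Omega(P)}$, more than two frames pass between creation and
firing, and again between firing and dissolving. The expected number of packs
is polynomial, so w.h.p.\ this holds for all of them.

At the end of a frame of rank $h$, take the packs of that rank that fired in it
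and have never been absorbed. All of them were members of the configuration
throughout the frame. Each had $I_h\le1$ when it fired, and that sum included
all the others. Hence any choice of at most one real token from each is
admissible. In the $a$-th reserved slot of the next frame, we execute the
$a$-th token of each of these packs, if it is real and its state is not yet
executed. None of the packs dissolves before this is done.

We claim that when a pack created during the run dissolves, the states of all
its real tokens have been executed. If the pack was never absorbed, we have
just shown this. Otherwise it was a partner in another pack, which was created
during the run and dissolved earlier, and the claim follows by induction. A
real token moves only as the leader of such a pack, so the simulation always
has the information it needs.

An agent with unexecuted states at time $t^*$ either had no birth or still has
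a token. The first set of agents is $\eps$-spread. The second is
$15\eps$-spread by Lemmas~\ref{lem:poisson} and~\ref{lem:stationary}. By
Proposition~\ref{pro:spread}(i), it suffices to take $2\sqrt{15\eps}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:pass}
For any set of chains there is a schedule of $O(T)$ steps, called a
\emph{pass}, that leaves a $\frac12$-spread set of them unfinished.
\end{corollary}

\begin{proof}
Make each chain an agent with one try per state. It starts at its first job,
and repeats attempts of each job until it gets a successful verdict. Verdicts
succeed with probability $1/2$. The expected length of a sequence and the
expected load of a machine are at most $2T$. Cut each sequence off at $D=32T$
states; the set of chains cut off is $\frac1{16}$-spread. Apply
Theorem~\ref{thm:agents} with $\delta=1/16$, and then
Proposition~\ref{pro:spread}(i).
\end{proof}

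\section{Jobs with precedence constraints}

\subsection{Disjoint chains}\label{sec:chains}

We describe a \emph{run}, which takes a horizon $T$ and a vector $y\in\Y$. It
lasts $O(HT)$ steps. With probability at least $3/4$ it either finishes all
jobs or reports a \emph{cut}, which is evidence that $y$ differs from the
vector $y^*$ of Theorem~\ref{thm:tests}. At the end we use simulated runs to
find a $y$ for which cuts are rare.

Let $\Lambda=L^{20}$ and $\Lambda_r=\Lambda^{2^r}$ for the \emph{levels}
$r=0,\dots,H$. A run begins with $400H$ passes, each on the chains that are
still unfinished. They take $O(HT)$ steps and leave a $\Lambda^{-20}$-spread
set $R$ of \emph{survivors}. We restart each survivor from its first job.

\paragraph{Claims.}
Call $j$ \emph{long} if $d_j\ge T/L^2$, and \emph{short} otherwise. A chain has
at most $L^2$ long jobs. For each level $r$, each long job $j$ \emph{claims}
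each slice $i$ independently with probability $\min\{1,\Lambda_ry_{ij}\}$. If
the claimed $p_{ij}$ sum to at least $L^3$, then $j$ is \emph{easy at level
$r$}, and we drop claims until the sum lies in $[L^3,L^3+1]$. Let $C_j^r$ be
the resulting set of slices. By Chernoff bounds, w.h.p.\ every slice has at
most $2\Lambda_r$ claims at level $r$, and
\begin{equation}\label{eq:unclaimed}
\sum_{i\notin C_j^r}p_{ij}y_{ij}\le2L^3/\Lambda_r
\qquad\text{if the long job $j$ is not easy at level $r$.}
\end{equation}
Indeed, unclaimed slices have $\Lambda_ry_{ij}<1$. If such slices contribute
more than $2L^3/\Lambda_r$, the expected claimed sum exceeds $2L^3$, and $j$ is
easy w.h.p. We fix claims with these properties. They are independent of $R$.

For a chain $c$, let $\omega^r_{ic}$ be the sum of $p_{ij}$ over the long jobs
$j\in c$ with $i\in C_j^r$. Then $\sum_i\omega^r_{ic}\le2L^5$.

Say that $c$ \emph{relies on} machine $i$ if $\sum_{j\in c}x_{ij}\ge T/L^7$. In
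that case let $T\beta_{ic}$ be the sum of the shares of $i$ in the tries of the
jobs of $c$; otherwise let $\beta_{ic}=0$. Then $\sum_i\beta_{ic}\le1$, and at
most $L^7$ chains rely on any machine. Define the \emph{overlaps}
\[
o(c,c')=\sum_i\min\{\beta_{ic},\beta_{ic'}\},\qquad
o_{q,r}(c,c')=\sum_i\min\{\omega^q_{ic},\omega^r_{ic'}\}.
\]
For fixed $c$, their sums over $c'$ are at most $L^7$ and $4L^5\Lambda_r$,
respectively. Let $G_r$ be the graph in which distinct chains $c,c'$ are
adjacent if $o(c,c')$, or some $o_{q,q'}(c,c')$ with $q,q'\le r$, is at least
$\Lambda_r^{-3}$. Its degrees are at most $\Lambda_r^6$.

\paragraph{Groups.}
The \emph{units} of level $0$ are the single survivors. The \emph{groups} of
level $0$, also called \emph{clusters}, are the components of $G_0[R]$. During
the run some groups will be declared \emph{heavy}. For $1\le r\le H$, the units
of level $r$ are the heavy groups of level $r-1$. A cluster \emph{touches} such
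a unit if it lies in the unit or has a $G_r$-edge to it. Join two units of
level $r$ if some cluster touches both. The groups of level $r$ are the unions
of the resulting connected classes of units. A chain in such a group
\emph{reaches} level $r$. No $G_r$-edge joins two different groups of level
$r$.

Our rules for heaviness will have the following property.
\begin{quote}
$(*)$ Given $R$, let $U$ be a union of clusters with $|U|$ chains, and let
$n_1,\dots,n_H\ge0$. The probability that $U$ includes at least $n_r$ units of
level $r$ for every $r\ge1$ is at most
$\Lambda^{|U|}\prod_{r\ge1}\Lambda_r^{-30n_r}$.
\end{quote}

\begin{lemma}\label{lem:groups}
Assume $(*)$.
\begin{enumerate}
\item[(a)] W.h.p.\ every group has $O(L/H)\le L$ chains, and no chain reaches
level $H$.
\item[(b)] A given chain reaches level $r$ with probability at most
$2\Lambda_r^{-10}$.
\item[(c)] Let $f$ be a fixed function on the chains, with values in
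$[0,\Lambda_r^{-3}]$ and sum at most $\Lambda_r^3$. W.h.p.\ its sum over the
chains that reach level $r$ is at most $1/\Lambda_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be either a group of level $r$ with one marked chain, or a union
of distinct units of level $r\ge1$ with one marked chain in each. For
$1\le q\le r$, let $n_q$ be the number of units of level $q$ in $\Gamma$, and
let $n_q=0$ for $q>r$. A group made of $a$ units of level $q\ge1$ is held
together by $a-1$ joins, each using one cluster and at most two $G_q$-edges.
Let $U$ be $\Gamma$ together with the clusters used in these joins, and let
$n_0=|U|$. Then $U$ is spanned by a forest, rooted at the marked chains, that
consists of $G_0$-edges and at most $2n_q$ edges of each $G_q$ with $q\ge1$.

Fix the marked chains and the numbers $n_q$. A forest is specified by its
shape, a level for each edge, and a neighbor for each edge. So the number of
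forests is at most
\[
(4(H+1))^{n_0}\Lambda^{6n_0}\prod_{q\ge1}\Lambda_q^{12n_q}
\le\Lambda^{7n_0}\prod_{q\ge1}\Lambda_q^{12n_q}.
\]
By the spreadness of $R$ and $(*)$, each occurs with probability at most
$\Lambda^{-19n_0}\prod_{q\ge1}\Lambda_q^{-30n_q}$. The product of the two
bounds is at most $z^{-12}$, where $z=\prod_{q\ge0}\Lambda_q^{n_q}$. Summing
over the numbers $n_q$, we find that for given marked chains,
\begin{equation}\label{eq:witness}
\Pr(\text{some such $\Gamma$ has }z\ge Z)
\le Z^{-10}\prod_q(1-\Lambda_q^{-2})^{-1}\le2Z^{-10}.
\end{equation}
Thus w.h.p.\ every group has $z\le N^{O(1)}$. A group $\Gamma$ of level $r$ has
$z\ge\Lambda^{|\Gamma|}$ and $z\ge\Lambda_r$, while $\Lambda_H\ge\Lambda^L$.
This proves (a).

By~\eqref{eq:witness}, $t$ given chains lie in distinct units of level $r$ with
probability at most $2\Lambda_r^{-10t}$. For $r=0$ this follows from
spreadness. Taking $t=1$ proves (b).

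For (c), let $W$ be the sum of $f(c_1)\cdots f(c_L)$ over the ordered tuples of
chains in distinct units of level $r$. Then $\E W\le2\Lambda_r^{-7L}$. If (a)
holds, the sum of $f$ over a unit is at most $L\Lambda_r^{-3}$. If in addition
(c) fails, then $W\ge(\Lambda_r^{-1}-L^2\Lambda_r^{-3})^L\ge(2\Lambda_r)^{-L}$.
Markov's inequality completes the proof.
\end{proof}

Apply (c) to the overlaps that are below $\Lambda_r^{-3}$. W.h.p., for all $c$,
$q$ and $r$,
\begin{equation}\label{eq:weak}
\sum_{c'}o_{q,r}(c,c')\le1/\Lambda_r
\qquad\text{and}\qquad\sum_{c'}o(c,c')\le1/\Lambda .
\end{equation}
The first sum is over the chains $c'\ne c$ that reach level $r$ and are not
adjacent to $c$ in $G_{\max\{q,r\}}$. The second is over the survivors
$c'\ne c$ that are not adjacent to $c$ in $G_0$.

We stop a run as soon as (a) or~\eqref{eq:weak} is violated, keeping the groups
formed so far. We will verify $(*)$ for the run stopped in this way, so we may
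use (a) and~\eqref{eq:weak} while doing so.

\paragraph{Cuts.}
A run will examine families of tests with disjoint job sets. Each family
belongs to one level $r$, and its easy jobs are those easy at that level. Each
test will satisfy
\begin{equation}\label{eq:loss}
\loss_A(y)\le\tfrac14\Lambda_r^{-1/2},
\end{equation}
and we will compute for it a number $\hat\phi_A\le\phi_A+N^{-2}$. Call the test
\emph{exceptional} if $\hat\phi_A>\Lambda_r^{-1/2}$. If the exceptional tests
of a family have $\sum_A\hat\phi_A>1/4$, the run stops and reports them as a
cut.

\paragraph{Short horizons.}
Suppose that $T\le L^2$. Then slices are machines and every job is long.

\begin{lemma}\label{lem:dp}
Let $T\le L^2$. Let a test $A$ consist of $O(L/H)$ chains, and let
$\sum_{i\in M_A}p_{ij}\ge L^3-1$ for each of its easy jobs. In polynomial time
we can compute a number $\hat\phi_A\le\phi_A+N^{-2}$ and a schedule of $5T$
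steps on $M_A$ that, barring a mishap, fails to finish $A$ with probability at
most $\hat\phi_A$.
\end{lemma}

\begin{proof}
Let $\ell_{ij}=-\ln(1-p_{ij})$. An \emph{action} gives each eligible non-easy
job a number $b_j$, which is $0$ or a power of two in $[N^{-4},8L]$. It
completes these jobs independently, with probabilities $1-e^{-b_j}$, and
completes all eligible easy jobs. We allow the action if some fractional
assignment $z\ge0$ of $M_A$, with $\sum_jz_{ij}\le1$, satisfies
\[
\sum_i\min\{\ell_{ij}/b_j,1\}z_{ij}\ge1/2\qquad\text{whenever }b_j>0.
\]
There are $(T+1)^{O(L/H)}=N^{O(1)}$ unfinished sets and $L^{O(L/H)}=N^{O(1)}$
actions, and each action is checked by a linear program. So dynamic programming
finds the best policy for $T$ actions, and its failure probability
$\hat\phi_A$.

Consider an assignment in the relaxed instance, and let $b_j^*$ be the sum of
$\ell_{ij}$ over the machines it gives to $j$. Set $b_j=0$ if $b_j^*<N^{-4}$,
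and otherwise round $\min\{b_j^*,4L\}$ up to a power of two. This action is
allowed, and it lowers no success probability by more than $N^{-4}$. Hence
$\hat\phi_A\le\phi_A+TLN^{-4}\le\phi_A+N^{-2}$.

To carry out an action we use the rounding of Bez\'akov\'a and Dani~\cite{BD}.
If items have values in $[0,1]$ and a fractional allocation gives every player
at least $v$, it finds in polynomial time an integral allocation that gives
every player at least $v-1$. Take four copies of each machine as items, with
values $\min\{\ell_{ij}/b_j,1\}$ and $v=2$. In four steps, each job then
succeeds with probability at least $1-e^{-b_j}$, and we thin to this value. In
a fifth step each machine picks one of the at most $L$ eligible easy jobs at
random. Each of them fails with probability at most $e^{-(L^3-1)/L}$, which is
a mishap.
\end{proof}

\begin{lemma}\label{lem:short}
If $T\le L^2$, a run can be completed in $O(HT)$ steps so that, with
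probability at least $3/4$, it finishes all jobs or reports a cut.
\end{lemma}

\begin{proof}
Process the levels $r=0,1,\dots$ in order. At level $r$, find for each machine
$i$ a chain with the largest $\omega^r_{ic}$ among those that reach level $r$,
and give $i$ to its group. By~\eqref{eq:weak}, the sum of $\omega^r_{ic}$ over
the machines that a chain $c$ loses to other groups is at most $1/\Lambda_r$.

Each group, with all its jobs and its machines, is a test to which
Lemma~\ref{lem:dp} applies. It has at most $L^3$ jobs. By~\eqref{eq:unclaimed}
and $y_{ij}\le1$, its loss is at most $L^2\cdot L^3(2L^3+1)/\Lambda_r$, which
gives~\eqref{eq:loss}.

Unless there is a cut, all groups execute their schedules $120$ times in
parallel, restarting each time. A non-exceptional group that fails every time
is declared heavy. The exceptional groups continue until each has succeeded
once. Their failure probabilities sum to at most $1/4$, so this takes $O(1)$
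further repetitions in expectation.

Given the earlier levels, any $t$ specified groups all become heavy with
probability at most $\Lambda_r^{-60t}=\Lambda_{r+1}^{-30t}$. At each level
there are at most $2^{|U|}$ ways to specify groups inside $U$. Since
$2^H\le\Lambda$, property $(*)$ follows. By Lemma~\ref{lem:groups}(a), w.h.p.\
no chain reaches level $H$, and so all chains finish unless there is a cut. By
Markov's inequality, $O(H)$ repetitions in all suffice with probability $9/10$.
\end{proof}

\paragraph{Long horizons.}
When $T>L^2$ the dynamic program is too large. Instead we give each cluster a
schedule of its own, and run the clusters as agents. The first step makes them
almost disjoint. It is valid for every horizon.

\begin{lemma}\label{lem:trim}
W.h.p.\ we can shrink each try of a surviving job, keeping a third of its mass,
and label it \emph{private} or \emph{shared}, so that the following holds. Each
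machine occurs in private tries of at most one cluster, and in $O(T/L^6)$
shared tries.
\end{lemma}

\begin{proof}
If some survivor relies on $i$, let the cluster of one with the largest
$\beta_{ic}$ own $i$. The machines of a try of chain $c$ are of three kinds:
those that $c$ relies on and its cluster owns, those that $c$ does not rely on,
and the rest. Keep a kind that has at least a third of the mass. The try is
private if this is the first kind.

By Proposition~\ref{pro:spread}(ii) with $\beta=T/L^7$, w.h.p.\ each machine
occurs in $O(T/L^6)$ tries of the second kind. By~\eqref{eq:weak}, the sum of
$\beta_{ic}$ over the machines owned by other clusters is at most $1/\Lambda$.
So $c$ has at most $3T/\Lambda$ tries of the third kind, and a machine occurs
in at most $L^7\cdot3T/\Lambda$ of these.
\end{proof}

By doubling each step, we may give every machine a private copy and a shared
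copy.

Consider one cluster alone, with its shrunken tries, and let it make $2H$
passes. Let it give up on a mishap, or rather than attempt any job more than
$L^2$ times. It has at most $L$ chains, so it finishes with probability at
least $1-2/L$. Now fix all the random bits of these passes except the verdicts
of the real attempts. We call the result a \emph{script}. A script is a
deterministic procedure of $O(HT)$ steps that asks for verdicts one at a time.
Let $V$ be the probability that it finishes the cluster, given the verdicts so
far, if all later verdicts are fair coins. By trying random scripts and
estimating $V$ by simulation, we find w.h.p.\ one with $V\ge1/2$ at the start.

We now \emph{steer} the script. Suppose that it asks for a verdict, and that
success and failure would change $V$ to $(1+\Delta)V$ and $(1-\Delta)V$.
Compute an estimate $\hat\Delta$ by simulation.
\begin{itemize}
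\item If $\hat\Delta\le0$, answer failure.
\item If $0<\hat\Delta\le1/2$, answer with the outcome of the attempt, thinned
to success probability $3/4$.
\item If $\hat\Delta>1/2$, \emph{force} the job: suspend the script until the
job has been completed by other means, and answer success.
\end{itemize}

\begin{lemma}\label{lem:steer}
Steering takes polynomial time, and w.h.p.\ the steered script finishes its
cluster. The number $F$ of forced verdicts before any mishap satisfies
$\E(3/2)^F\le4$.
\end{lemma}

\begin{proof}
Let $Q\le N^{O(1)}$ bound the number of verdicts, and let $\eta=1/(4Q)$. As
long as $V\ge N^{-c}$, polynomially many simulations give
$|\hat\Delta-\Delta|\le\eta$ w.h.p. Stop the analysis when $V<N^{-c}$, or just
before an inaccurate estimate is used. In the three cases, a verdict multiplies
the expectation of $(3/2)^F/V$ by
\[
\frac1{1-\Delta},\qquad
\frac{3/4}{1+\Delta}+\frac{1/4}{1-\Delta}
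=1+\frac{\Delta(\Delta-1/2)}{1-\Delta^2},\qquad
\frac{3/2}{1+\Delta},
\]
respectively. Each factor is at most $1+2\eta$ in its case. So at the end
$\E[(3/2)^F/V]\le2(1+2\eta)^Q\le4$. As $V\le1$, this bounds $F$. It also shows
that we stop with $V<N^{-c}$ with probability at most $4N^{-c}$. If the script
ends without a stop, then $V$ is positive and is $0$ or $1$, so the cluster is
finished.
\end{proof}

Thus w.h.p.\ a cluster forces $O(L)$ verdicts. To force a short job, the
cluster repeats attempts of it, with verdicts of probability $3/4$, until one
succeeds. W.h.p.\ it makes at most $L^2$ such attempts in all, and it gives up
otherwise. They add at most $T$ steps. To force a long job, the cluster issues
a \emph{request} and waits until the request has been served.

\begin{lemma}\label{lem:long}
If $T>L^2$, a run can be completed in $O(HT)$ steps so that, with probability
at least $3/4$, it finishes all jobs or reports a cut.
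\end{lemma}

\begin{proof}
\emph{Tests.} At each level $r$, test every non-easy long job $j$ alone, with
the slices $C_j^r$. Here
$\hat\phi_{\{j\}}=\phi_{\{j\}}=\prod_{i\in C_j^r}(1-p_{ij})^{T'}$,
and~\eqref{eq:unclaimed} gives~\eqref{eq:loss}. Unless there is a cut, at most
$\Lambda_r^{1/2}/4$ jobs are exceptional at level $r$. These jobs are
determined by the claims. We stop the run if the chain of one of them reaches
level $r$. Every other long job, easy or not, satisfies
\begin{equation}\label{eq:fast}
\prod_{i\in C_j^r}(1-p_{ij})\le\Lambda_r^{-1/(2T')}.
\end{equation}

\emph{Windows.} We alternate \emph{windows}, which advance the scripts, with
periods, which serve requests. In a window, every unfinished cluster that is
not waiting is an agent. Its states are its next $g$ steps, or fewer if it
issues a request or ends first. A state has one try for each job in that step,
and so at most $L$ tries.

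No other agent uses the cluster's private machines. Every job is attempted at
most $2L^2$ times, so by Lemma~\ref{lem:trim} a shared machine is used by
$O(T/L^4)\le g/L$ states. Theorem~\ref{thm:agents} applies with $D=g$, $w=L$
and $\delta=1/2$. A window takes $O(g)$ steps, and each agent completes its
sequence with probability at least $1/2$, given the past. Every original try
keeps a fraction $\frac13\cdot\frac12\cdot\frac12$ of its mass, as promised.

A cluster has $O(HT)$ steps and $O(L)$ requests. So it needs
$O(HT/g+L)=O(HT')$ completed sequences. Since $T'=L^2$, w.h.p.\ it takes part
in only $O(HT')$ windows.

\emph{Periods.} The \emph{current level} of a cluster is the highest level that
it has reached. In a period, scan the waiting clusters in order of
nonincreasing current level. \emph{Select} a cluster unless it has a $G_r$-edge
to an already selected cluster of current level $r$. A group of level $r$ is
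heavy once its clusters have been selected $1440T'$ times in total while at
current level $r$. We recompute the groups from these counts after each period.
Groups only grow and merge, and current levels only rise.

Each selected request asks for the slices $C_j^r$, where $r$ is its cluster's
current level. Among the requests that ask for slice $i$, the slice goes to one
whose chain has the largest $\omega^r_{ic}$, each taken at its own current
level. By~\eqref{eq:weak}, the $p_{ij}$ of the slices that a request loses sum
to at most $\sum_q1/\Lambda_q\le2/\Lambda$. By~\eqref{eq:fast}, it then fails
with probability at most
\[
\frac{\Lambda_r^{-1/(2T')}}{1-2/\Lambda}\le e^{-\mu_r},
\qquad\text{where }\mu_r=\frac{\ln\Lambda_r}{4T'}\le1.
\]
We thin so that it fails with probability exactly $e^{-\mu_r}$.

\emph{Property $(*)$.} Equivalently, each request has an independent
exponential threshold of mean $1$. It is credited $\mu_r$ whenever it is
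selected, and is served when its credit reaches the threshold. Its total credit
is at most the threshold plus $1$. Let $X_A$ be the sum of these upper bounds
over the requests of cluster $A$, up to any mishap in its own steering.

The steered scripts are independent of one another, of the thresholds, and of
the timing. Since $e^{1/6}\cdot\frac65\le\frac32$, Lemma~\ref{lem:steer} gives
$\E e^{X_A/6}\le4$, and the $X_A$ are independent. A unit of level $r$ has
received credit at least $1440T'\mu_{r-1}=180\ln\Lambda_r$ at current level
$r-1$. Different units, of the same or different levels, account for different
credits. So the event in $(*)$ implies
$\sum_{A\subseteq U}X_A\ge180\sum_rn_r\ln\Lambda_r$. By Markov's inequality
this has probability at most $4^{|U|}\prod_r\Lambda_r^{-30n_r}$, which proves
$(*)$.

By Lemma~\ref{lem:groups}(b), we stop on account of an exceptional job with
probability at most $\sum_r\Lambda_r^{1/2}\Lambda_r^{-10}=o(1)$.

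\emph{Waiting time.} Charge each period in which cluster $A$ waits to $A$
itself if it is selected, and otherwise to a selected cluster that excluded it.
Consider the periods charged to clusters of current level $r$. For $r=0$ the
only such cluster is $A$. For $r\ge1$ each of them lies in a unit of level $r$
that $A$ touches. In both cases, at the start of the last of these periods they
all lie in one group of level $r$. That group is not yet heavy, because the
last charged cluster has not reached level $r+1$. So there are at most $1440T'$
such periods, and $A$ waits for $O(HT')$ periods in all.

Therefore, with probability $1-o(1)$, there is a cut or all clusters finish
within $O(HT')$ windows and periods. These take $O(HT'g)=O(HT)$ steps.
\end{proof}

\paragraph{Finding $T$ and $y$.}
Suppose that $T\ge64\topt$ and that a run with vector $y$ reports a cut. Define
the vector $a$ by $a\cdot y'=2\sum_A\loss_A(y')$, where the sum is over the
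reported tests. By~\eqref{eq:loss}, $a\cdot y\le\frac12\sum_A\hat\phi_A$. By
Theorem~\ref{thm:tests}, $a\cdot y^*\ge\sum_A\hat\phi_A-1/16$. Since
$\sum_A\hat\phi_A>1/4$, we get $a\cdot(y^*-y)>1/16$.

Replace $y$ by the Euclidean projection of $y+a/(16\|a\|^2)$ onto $\Y$. This
lowers $\|y-y^*\|^2$ by at least $1/(256\|a\|^2)$. We have
$\|a\|^2\le4T'^2mgn$, and the squared diameter of $\Y$ is at most $2mg$. So
there can be at most $2048\,m^2nT^2$ updates.

The algorithm starts with $y=0$ and the smallest horizon $T\ge T_0$. It
simulates runs and updates $y$ after each cut. If $a=0$, or if the number of
updates exceeds the bound, then $T<64\topt$. In that case it starts over with
the smallest horizon that is at least $2T$. It accepts $(T,y)$ after
$\Theta(L)$ consecutive runs without a cut.

The search takes polynomial time and ends with $T=O(\topt)$. W.h.p.\ a run with
the accepted pair reports a cut with probability at most $1/4$. By
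Lemmas~\ref{lem:short} and~\ref{lem:long}, it then finishes all jobs with
probability at least $1/2$. The final schedule repeats independent runs, each
cut off after $O(HT)$ steps, until all jobs are complete. This proves our main
theorem.

\begin{theorem}\label{thm:main}
For \suuc\ there is a randomized polynomial-time algorithm that w.h.p.\ outputs
an adaptive schedule with expected makespan $O(\log\log(n+m))\,\topt$.
\end{theorem}

\subsection{Oblivious schedules for disjoint chains}\label{sec:obl}

\begin{theorem}
For \suuc\ there is a randomized polynomial-time algorithm that w.h.p.\ outputs
an oblivious schedule with expected makespan $O(\log n\log\log(n+m))\,\topt$.
On some instances every oblivious schedule has expected makespan
$\Omega(\log n)\,\topt$.
\end{theorem}

\begin{proof}
Simulate the construction of \S\ref{sec:chains} with $T=O(T_0)$, no claims, no
tests, and every verdict set to success. Corollary~\ref{cor:pass} still holds.
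No group is heavy, so $(*)$ is trivial. A script is now a fixed sequence of
$O(HT)$ steps that finishes its cluster, and it needs no steering. If $T>L^2$,
interleave the scripts by windows, as in Lemma~\ref{lem:long}. If $T\le L^2$,
the bound $O(T/L^6)$ of Lemma~\ref{lem:trim} is below $1$. Then no try is
shared, and the scripts can run side by side.

The simulation yields a fixed sequence of $O(HT)$ assignments. In it each job
receives mass at least $2$ during some interval, and the intervals of each
chain are disjoint and in order. As in~\cite{LR}, we replicate each step, here
$\lceil\ln2n\rceil$ times. A job whose predecessors finished within their
intervals fails to finish within its own with probability at most $1/(2n)$. So
the sequence finishes all jobs with probability at least $1/2$, and we repeat
it forever.

For the lower bound, take one machine and $n$ independent jobs with
$p_{1j}=1/2$, so that $\topt=2n$. In its first $\frac n4\log_2n$ steps, an
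oblivious schedule gives at least $n/2$ jobs at most $\frac12\log_2n$ steps
each. They all finish with probability at most $(1-n^{-1/2})^{n/2}=o(1)$.
\end{proof}

\subsection{Tree-like precedence constraints}\label{sec:forest}

We pass from chains to forests as~\cite{LR,CDFKS} do.

\begin{lemma}[{\cite[Lemma 1]{KMPS}}]
Let the underlying undirected graph of a dag on $n$ vertices be a forest. In
polynomial time its vertices can be partitioned into an ordered list of at most
$2(\lceil\log_2n\rceil+1)$ blocks, each inducing disjoint chains. Every
ancestor of a vertex lies in an earlier block or on the same chain.
\end{lemma}

The optimum of a block is at most $\topt$, since a schedule for the block can
simulate the other jobs. We apply Theorem~\ref{thm:main} to the blocks in
order, padding each with useless machines so that $N$ is unchanged.

\begin{theorem}
For \suu\ on a directed forest there is a randomized polynomial-time algorithm
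that w.h.p.\ outputs an adaptive schedule with expected makespan
$O(\log n\log\log(n+m))\,\topt$.
\end{theorem}

\section{Open problems}

Our ratio for chains depends on $n+m$, whereas that of~\cite{CDFKS} for
independent jobs depends on $\min\{m,n\}$. We do not know whether the smaller
parameter suffices for chains. For oblivious schedules, our upper and lower
bounds differ by a factor of $O(\log\log(n+m))$. For forests we still lose a
factor of $\log n$ by treating the blocks one at a time. Our grouping argument
does not apply to forests directly, because a chain has few long jobs while an
unfinished tree may have many.

\end{document}
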